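\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pj}{\mathtt{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof for Function Privatization in the Local Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Liang, Shu and Yi on privately releasing a function. It states that perturbing the coefficients of the function, with spherical Laplace noise shaped by the Gram matrix of the basis, gives Geo-Privacy (GP) in the $L^2$ metric, and that Gaussian noise gives Concentrated GP.

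We give a short proof that invokes no privacy lemma: changing the input is the same as translating the noise, by a vector whose length is proportional to the distance between the inputs. Completing one square then extends the theorem to arbitrary inputs and gives the exact error. The argument applies at once to scalar, vector-valued and piecewise functions, and recovers all the original constants.
\end{abstract}

\section{Introduction}
Consider a user who holds a function $q:I\to\R^n$, such as a trajectory, and wants to share it with an analyst they do not trust. Geo-privacy (GP) \cite{CABP13,LY23} asks that two inputs be hard to tell apart to a degree set by their distance, here the $L^2$ distance.

A first attempt is to expand $q$ in a basis and add isotropic noise to its coefficient vector $a$. This fails, because nearby functions can have distant coefficients. Liang, Shu and Yi \cite{LSY26} instead release the function with coefficients $a+\frac1b\Sigma^{1/2}Z$, where $\Sigma^{-1}$ is the Gram matrix of the basis. Their main result (Theorems 3.2 and 3.3 there) is that this is $\varepsilon$-GP when $Z$ is spherical Laplace and $b=\varepsilon$, and satisfies $\rho$-concentrated GP (CGP) when $Z$ is Gaussian and $b=\sqrt{2\rho}$. They extend the result to vector-valued functions, and to arbitrary functions by first projecting onto the span of the basis. This last form, called Project-and-Privatize, is the one on which their algorithms are built.

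The proof of the full result passes through general privacy lemmas, a theorem on projections, and separate matrix computations for three kinds of bases. In this paper we show that it follows directly from two identities, if one works with the noise vector $Z$ in place of the noisy coefficients.

\subsection{Our Contributions}
After a small example (Section~\ref{sec:lin}), we prove the main theorem in Section~\ref{sec:multi}. Write $M(f;z)$ for the output on input $f$ when $Z=z$. The first identity is
\[
M(f;z)=M(f';z+v),\qquad \|v\|=b\dist(f,f'),
\]
from which GP and CGP follow in one display each. The proof works in any inner product space, so vector-valued functions need no further argument (Section~\ref{sec:vec}). The second identity is a completed square. It gives the projection, the privacy of Project-and-Privatize and its error together (Section~\ref{sec:arb}). Table~\ref{tab:compare} lists what is replaced.

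\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.30\linewidth}p{0.40\linewidth}p{0.20\linewidth}}
\hline
Result of \cite{LSY26} & Proof there & Proof here\\
\hline
GP and CGP (Theorems 3.2, 3.3) & Exponential mechanism; canonical mechanisms; post-processing & The shift \eqref{eq:shift}\\
Projection formulas (App.~E) & Gradient and Hessian, in three cases & The square \eqref{eq:square}\\
Privacy for arbitrary inputs (Lemmas 3.7, 3.8) & Hilbert projection theorem (or App.~E), then an orthogonal decomposition & The same square\\
Total error (Lemma 3.9) & Matrix expansion, in three cases & The same square\\
Tail bounds (Lemmas 3.4, 3.5) & Incomplete gamma inequality; Stirling's formula; a cited $\chi^2$ bound & One rescaling \eqref{eq:mgf}\\
\hline
\end{tabular}
\caption{The original proofs and ours.}
\label{tab:compare}
\end{table}

The size of the gain varies. For inputs in the span of the basis, the known proofs are already short. Ours removes their intermediate reductions, but it rests on the same elementary facts, and we do not claim a new privacy technique. The larger saving is for the full result, where the case distinctions and the cited results all disappear. One conclusion also becomes stronger: the error formula holds for every value of the noise, and not only in expectation.

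\subsection{Related Work}
The argument nearest to ours is the proof of Theorem 3.3 in \cite{LSY26}, which its authors note also gives the GP statement. It shows that $f_a\mapsto\Sigma^{-1/2}a$ is $1$-Lipschitz, applies the canonical mechanisms of \cite{LY23} to this query, and returns to the coefficients by post-processing. We use the inverse of the same map, but apply it to the noise, so that no auxiliary mechanism appears.

The other known route, used for Theorem 3.2 in \cite{LSY26}, identifies the elliptical density of the noisy coefficients and bounds a ratio of densities by the triangle inequality. This is the analysis of the $K$-norm mechanism of Hardt and Talwar \cite[Theorem 4.3 and Section 9]{HT10}, which extends that of the Laplace mechanism \cite{DMNS06}. Xu et al.\ \cite{XAFT20} carry it out for metric privacy under a Mahalanobis norm. In the central model, Hall et al.\ \cite{HRW13} calibrate Gaussian noise to a Mahalanobis sensitivity, and Lin and Reimherr \cite[Section 2.3]{LR24} discuss perturbing finitely many orthonormal coefficients of a function.

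Our tools are all known. Moving the noise so that two inputs give the same output is called randomness alignment \cite{ZK17}, and is closely related to proofs by coupling \cite{BGGHS16}. Orthonormalizing a basis by the inverse square root of its Gram matrix is L\"owdin's method \cite{Low50}, and \eqref{eq:square} is the textbook proof of Bessel's inequality. The R\'enyi divergence of shifted Gaussians is computed as in \cite{BS16}. The tail estimate is the Chernoff bound for a gamma variable; see \cite{LM00} and \cite[Section 2.4]{BLM13}. We prove each of these in the form we need.

\section{Preliminaries}
\subsection{Geo-Privacy}
Let $(U,\dist)$ be a metric space, let $M$ be a randomized mechanism on $U$, and let $\mathcal M(x)$ be the law of $M(x)$. Throughout, $\varepsilon,\rho>0$.

\begin{definition}[Geo-privacy \cite{CABP13,LY23}]
$M$ is $\varepsilon$-GP if, for every $x,x'\in U$ and every measurable set $S$ of outputs,
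\[
\Pr[M(x)\in S]\le e^{\varepsilon\dist(x,x')}\Pr[M(x')\in S].
\]
\end{definition}

\begin{definition}[Concentrated geo-privacy \cite{LY23}]
$M$ is $\rho$-CGP if, for every $x,x'\in U$ and $\alpha>1$,
\[
D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le\alpha\rho\dist(x,x')^2,
\quad\text{where }
D_\alpha(\mathcal P\|\mathcal Q):=\frac1{\alpha-1}\ln\int\Big(\frac{d\mathcal P}{d\mathcal Q}\Big)^{\alpha}d\mathcal Q .
\]
\end{definition}

The R\'enyi divergence $D_\alpha$ is defined without coordinates, so we may compute it in whichever coordinates are convenient.

\subsection{The Problem of Function Privatization}
Let $H$ be a real inner product space with norm $\|\cdot\|_H$, and let $\dist(q,q'):=\|q-q'\|_H$. The main example is the space of square-integrable functions $I\to\R^n$ on a domain $I\subseteq\R^d$, with $\langle q,q'\rangle=\int_I q(t)^{\mathsf T}q'(t)\,dt$. We reserve $\|\cdot\|$ for the Euclidean norm, and $e_1,e_2,\dots$ for the standard unit vectors.

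Fix linearly independent $\phi_1,\dots,\phi_m\in H$. Write $f_a:=\sum_j a_j\phi_j$ and $U_f:=\{f_a:a\in\R^m\}$, and let $\Sigma^{-1}$ be the Gram matrix, $[\Sigma^{-1}]_{j,l}=\langle\phi_j,\phi_l\rangle$. By bilinearity, $a^{\mathsf T}\Sigma^{-1}a=\|f_a\|_H^2$. Hence the Gram matrix is positive definite, and its inverse $\Sigma$ has a symmetric, invertible square root $\Sigma^{1/2}$.

The mechanism of \cite{LSY26} releases $M(f_a):=M(f_a;Z)$, where
\[
M(f_a;z):=f_{a+\frac1b\Sigma^{1/2}z}
\]
and $Z\in\R^m$ has pdf $h(z)\propto e^{-\|z\|^p/p}$. It has two variants:
\begin{enumerate}
\item the \emph{Laplace variant}, with $p=1$ (spherical Laplace noise) and $b=\varepsilon$;
\item the \emph{Gaussian variant}, with $p=2$ (standard Gaussian noise) and $b=\sqrt{2\rho}$.
\end{enumerate}

\section{Privatization of Functions}
\subsection{Linear Functions}
\label{sec:lin}
We first illustrate the idea on the lines $f_a(t)=a_1t+a_2$ over $I=[-\frac12,\frac12]$. Here $\Sigma^{-1}=\operatorname{diag}(\frac1{12},1)$, and the released line is
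\[
t\mapsto\big(a_1+\sqrt{12}\,Z_1/b\big)\,t+\big(a_2+Z_2/b\big).
\]
A user holding $f_{a'}$ would release the very same line if their noise were $Z+v$, where $v=b\big((a_1-a_1')/\sqrt{12},\ a_2-a_2'\big)$. So to tell the two users apart, the analyst must tell $Z$ from $Z+v$. The length of $v$ is exactly $b\dist(f_a,f_{a'})$.

\subsection{Multi-basis Functions}
\label{sec:multi}
The same thing happens for every basis. The linear map $Wz:=f_{\Sigma^{1/2}z}$ is a bijection from $\R^m$ to $U_f$, and
\begin{equation}
\label{eq:iso}
\|Wz\|_H^2=z^{\mathsf T}\Sigma^{1/2}\Sigma^{-1}\Sigma^{1/2}z=\|z\|^2 .
\end{equation}
The mechanism is $M(f;z)=f+Wz/b$. Given $f,f'\in U_f$, choose $v$ with $Wv=b(f-f')$. Then
\begin{equation}
\label{eq:shift}
M(f;z)=M(f';z+v)\ \text{ for all }z,\qquad\text{and}\qquad\|v\|\le b\dist(f,f').
\end{equation}
(Equality holds on the right, but we need only the inequality.) Both parts of the main theorem follow.

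\begin{theorem}[{\cite[Theorem 3.2]{LSY26}}]
\label{thm:gp}
The Laplace variant of $M$ is $\varepsilon$-GP on $(U_f,\dist)$.
\end{theorem}
\begin{proof}
For measurable $S\subseteq U_f$, let $A:=\{z:M(f';z)\in S\}$. The triangle inequality gives $h(z-v)\le e^{\|v\|}h(z)$. So by \eqref{eq:shift},
\[
\Pr[M(f)\in S]=\Pr[Z+v\in A]=\int_A h(z-v)\,dz\le e^{\|v\|}\int_A h(z)\,dz\le e^{\varepsilon\dist(f,f')}\Pr[M(f')\in S].\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorem 3.3]{LSY26}}]
\label{thm:cgp}
The Gaussian variant of $M$ is $\rho$-CGP on $(U_f,\dist)$.
\end{theorem}
\begin{proof}
Use the affine bijection $z\mapsto M(f';z)$ as coordinates on $U_f$. By \eqref{eq:shift}, $M(f)$ and $M(f')$ have coordinates $Z+v$ and $Z$. Since $\alpha\|z-v\|^2+(1-\alpha)\|z\|^2=\|z-\alpha v\|^2-\alpha(\alpha-1)\|v\|^2$,
\[
\int h(z-v)^\alpha h(z)^{1-\alpha}\,dz=e^{\alpha(\alpha-1)\|v\|^2/2}\int h(z-\alpha v)\,dz=e^{\alpha(\alpha-1)\|v\|^2/2}.
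\]
Hence $D_\alpha(\mathcal M(f)\|\mathcal M(f'))=\alpha\|v\|^2/2\le\alpha\rho\dist(f,f')^2$.
\end{proof}

We turn to utility, where the two variants can be treated together.

\begin{lemma}[{\cite[Lemmas 3.4 and 3.5]{LSY26}}]
\label{lm:util}
Let $f\in U_f$, $\beta\in(0,1)$ and $L:=\ln(1/\beta)$. Then $\dist(M(f),f)=\|Z\|/b$, and:
\begin{enumerate}
\item in the Laplace variant, $\E\|Z\|=m$, and $\|Z\|\le\frac{e}{e-1}(m+L)$ with probability at least $1-\beta$;
\item in the Gaussian variant, $\E\|Z\|=\sqrt2\,\frac{\Gamma((m+1)/2)}{\Gamma(m/2)}\le\sqrt m$, and $\|Z\|^2\le m+2\sqrt{mL}+2L$ with probability at least $1-\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim is \eqref{eq:iso}. Polar coordinates and $\int_0^\infty r^{j-1}e^{-r^p/p}\,dr=p^{j/p-1}\Gamma(j/p)$ give $\E\|Z\|^k=p^{k/p}\,\Gamma(\frac{m+k}p)/\Gamma(\frac mp)$. This yields both means, and for $p=2$ also $(\E\|Z\|)^2\le\E\|Z\|^2=m$.

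For the tails, let $u>0$. Rescaling $z$ gives
\begin{equation}
\label{eq:mgf}
\E\exp\big((1-e^{-u})\|Z\|^p/p\big)=\int h(e^{-u/p}z)\,dz=e^{mu/p}.
\end{equation}
By Markov's inequality, with probability at least $1-\beta$,
\[
\|Z\|^p\le\frac{mu+pL}{1-e^{-u}} .
\]
For $p=1$, take $u=1$. For $p=2$, take $u=2\sqrt{L/m}$, so that the numerator is $mw$ with $w:=u+u^2/2$. Since $e^u\ge1+w$, the denominator is at least $w/(1+w)$, and the fraction is at most $m(1+w)=m+2\sqrt{mL}+2L$.
\end{proof}

\subsection{Vector-valued Functions}
\label{sec:vec}
Since $H$ was arbitrary, multivariate functions and vector-valued basis functions are already covered. For real-valued $\phi_j$ with coefficients in $\R^n$, take the $mn$ functions $\phi_je_r$ as the basis. We have $\langle\phi_je_r,\phi_le_s\rangle=\langle\phi_j,\phi_l\rangle$ if $r=s$, and $0$ otherwise. So their Gram matrix is the block diagonal matrix of \cite[Section 3.3]{LSY26}, and the results above hold with $mn$ in place of $m$. This gives Corollaries 3.1 and 3.2 there. Piecewise functions correspond to the basis $\phi_j\mathbf 1_{I_s}$, for disjoint sub-intervals $I_s$ on each of which the $\phi_j$ are linearly independent.

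\subsection{Arbitrary Functions}
\label{sec:arb}
Now let the input be any $q\in H$. Project-and-Privatize releases $M(q):=M(q;Z)$, where $M(q;z):=M(\pj q;z)$ and $\pj q$ is the point of $U_f$ nearest to $q$.

Define $\hat q\in\R^m$ by $\hat q_j:=\langle q,We_j\rangle$, so that $\langle q,Wy\rangle=\hat q^{\mathsf T}y$ for all $y\in\R^m$. By \eqref{eq:iso},
\begin{equation}
\label{eq:square}
\|q-Wy\|_H^2=\|q\|_H^2-2\hat q^{\mathsf T}y+\|y\|^2=\big(\|q\|_H^2-\|\hat q\|^2\big)+\|y-\hat q\|^2 .
\end{equation}
Thus the nearest point exists, is unique, and equals $\pj q=W\hat q$. The term in parentheses is $\dist(q,\pj q)^2$; in particular, $\|\hat q\|\le\|q\|_H$.

\begin{theorem}[{cf.\ \cite[Lemmas 3.8, 3.9 and Appendix C.1]{LSY26}}]
\label{thm:arb}
On all of $(H,\dist)$, Project-and-Privatize is $\varepsilon$-GP in the Laplace variant and $\rho$-CGP in the Gaussian variant. Moreover, for every $q\in H$ and $z\in\R^m$,
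\[
\dist(q,M(q;z))^2=\dist(q,\pj q)^2+\|z\|^2/b^2 .
\]
\end{theorem}
\begin{proof}
We have $M(q;z)=W(\hat q+z/b)$, which for fixed $q$ is an affine bijection from $\R^m$ to $U_f$. Hence $M(q;z)=M(q';z+v)$ for $v:=b\,\widehat{(q-q')}$, and $\|v\|\le b\dist(q,q')$. This is \eqref{eq:shift}, so the proofs of Theorems~\ref{thm:gp} and~\ref{thm:cgp} apply with $q,q'$ in place of $f,f'$. The error formula is \eqref{eq:square} at $y=\hat q+z/b$.
\end{proof}

Taking expectations gives Lemma 3.9 of \cite{LSY26}, without its hypothesis that the noise has mean zero.

\begin{remark}
Let $c_j:=\langle q,\phi_j\rangle$. Then $\hat q=\Sigma^{1/2}c$, and so $\pj q=f_{\Sigma c}$. The three least squares formulas in \cite[Appendix E]{LSY26} are instances of this one.
\end{remark}

\begin{remark}
Extending functions on $[0,T]$ by zero preserves $L^2$ distances. So Theorem~\ref{thm:arb} with $H=L^2(\R)$ also covers the use of a basis on $\R$ for inputs on $[0,T]$, as in \cite[Section 3.5]{LSY26}.
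\end{remark}

\section{Concluding Remarks}
We have derived the privacy theorem of \cite{LSY26} from a translation of the noise, its extension to arbitrary inputs from a completed square, and its tail bounds from a rescaling of the noise. The one estimate in the proof of Theorem~\ref{thm:gp} is itself a special case of that theorem. Indeed, for an orthonormal basis and $\varepsilon=1$, shrinking $S$ to a point gives back $h(z-v)\le e^{\|v\|}h(z)$, which is the triangle inequality in $\R^m$.

The algorithms of \cite{LSY26} that select a basis or a partition combine Project-and-Privatize with the sparse vector technique and composition. Theorem~\ref{thm:arb} supplies the guarantee they need from Project-and-Privatize; we have not revisited the analysis of their selection steps.

\end{document}
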